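# Bounds on the Number of Price Rounds for Minimum-Cost Flow Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The blocking flow algorithm of Goldberg and Tarjan consults the edge costs in only one way: it chooses vertex prices and looks at the signs of the reduced costs. It does so $O(n\log(nC))$ times, whatever the capacities. We show that every algorithm with this access to the costs, even a randomized one with unlimited computing power, needs $n^{1/2-o(1)}$ such rounds in the worst case. Our networks are simple and uncapacitated, with costs of magnitude at most $n$ and very large supplies. For uncapacitated networks the exponent is exact, since we give a deterministic algorithm that uses $O(\sqrt n\log^2 n\log C)$ rounds.

## 1 Introduction

The minimum-cost flow problem asks for the cheapest way to move given supplies to given demands through a network. We write $n$ for the number of vertices, $C$ for a bound on the magnitude of the integer costs, and $U$ for a bound on the supplies and finite capacities.

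Goldberg and Tarjan [10] solve the problem by halving an error parameter $O(\log(nC))$ times. In Section 9 of their paper, each halving takes at most $3n$ price changes, and each change is followed by a blocking flow in the graph of residual edges of negative reduced cost. That algorithm needs only the signs of the reduced costs. We call any algorithm with this property *price-directed*, and we call each inspection of the signs a *round*. In economic terms, every edge has an owner whose cost is private. A coordinator announces prices, and each owner says whether shipping would be profitable.

How far could a better choice of prices reduce the factor $3n$? Table 1 gives the bounds.

| # | Networks | Number of rounds | Reference |
|---|---|---|---|
| 1 | all | $O(n\log(nC))$ | [10] |
| 2 | unions of $a$ forests | $O(a\log C)$ | binary search, one forest at a time |
| 3 | uncapacitated, $C\ge n$ | $\Omega\big(\min\{\sqrt n\,e^{-O(\sqrt{\log n})},\ \log U/\log\log U\}\big)$ | Corollary 3.2 |
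| 4 | uncapacitated | $O(\sqrt n\log^2 n\log C)$ | Theorem 7.3 |
| 5 | all | $O(\log n\,\log(nC)\log(nCU))$ | Theorem 8.1 |

Table 1: Bounds for price-directed algorithms. Bound 3 allows randomization; the upper bounds are deterministic.

The earlier cost-scaling methods of Röck [17] and of Bland and Jensen [2] also have a linear bound on the price changes per scale. Paes Leme and Wong [16] find equilibrium prices for $n$ gross substitutes with $\tilde O(n)$ aggregate demand queries, and Murota, Shioura, and Yang [13] determine the iteration counts of particular auctions. Dobzinski, Nisan, and Oren [7] study the interaction needed for approximately efficient allocations. Dong et al. [8] bound the total number of queries to the terms of a decomposable convex function. The interior-point method of Lee and Sidford [12] takes about $\sqrt n$ iterations, but with a further factor that grows with $\log U$. We know of no earlier polynomial lower bound for price-directed algorithms with polynomially bounded costs. Nor do we know of a sublinear upper bound for dense networks that is independent of $U$.

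Our main result is bound 3. Together with bound 4, it shows that uncapacitated networks with polynomially bounded costs take $n^{1/2\pm o(1)}$ rounds in the worst case. Bound 5 shows that large supplies are essential, and that the dependence on $U$ in bound 3 is right up to factors polylogarithmic in $nC$. These results concern access to the costs. They do not limit the running time of algorithms that read the costs directly, such as [4, 19].

The lower bound uses several known ideas. Its outline is pointer chasing [15], analyzed one round at a time as in Nemirovski's bound for parallel optimization [14]. It uses the induced matchings that Ruzsa and Szemerédi [18] obtained from Behrend's sets [1]; such matchings have been used to hide paths from streaming algorithms [3]. Our switch is a diode gate, translated by the electrical analogy of Dennis [6]. Algorithm 4 is related to column generation [5], and algorithm 5 to the use of reduced costs to make approximate shortest paths exact [11].

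## 2 Definitions and Notation

A *network* is a directed graph $G=(V,E)$ with at most one edge between any two vertices. Each vertex has an integer *supply* $s(v)$, and the supplies sum to zero. Each edge has an integer cost $c(e)$ and a capacity $u(e)$ that is a nonnegative integer or $\infty$. The network is *uncapacitated* if all capacities are infinite. We take $n,C,U\ge2$.

A *flow* is a function $f$ with $0\le f\le u$ whose net outflow at each $v$ is $s(v)$. We assume that a flow of minimum cost exists. Adding one vertex and edges of fixed flow gives the circulation form used in [10]. Some optimal flow is less than $n^2U$ on every edge, so infinite capacities may be replaced by this number.

For prices $p:V\to\mathbb R$, the *reduced cost* is $c_p(v,w)=c(v,w)-p(v)+p(w)$. An edge is *in kilter* if

$$c_p(e)>0\Rightarrow f(e)=0\qquad\text{and}\qquad c_p(e)<0\Rightarrow f(e)=u(e).$$

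For an uncapacitated edge this says that $c_p(e)\ge0$, with equality if $f(e)>0$.

**Theorem 2.1** [9] *A flow is optimal if and only if some prices put all edges in kilter. Such prices, called optimal, do the same for every optimal flow.*

A *price-directed algorithm* is given $G$, $s$, $u$, and $C$, but not $c$. In a *round* it chooses any real prices $p$ and learns, for every edge, whether $c_p(e)$ is negative, zero, or positive. Computation between rounds is free. The algorithm must output an optimal flow, with probability at least $2/3$ if it is randomized.

## 3 High-Level Description of the Construction

Sections 4–6 prove the following theorem.

**Theorem 3.1** *For every $R\ge2$ there is an uncapacitated network with $n\le R^2e^{O(\sqrt{\log R})}$ vertices and $\log U=O(R\log R)$, and a distribution on its integer costs with $C\le n$, such that any price-directed algorithm using fewer than $R$ rounds finds an optimal flow with probability less than $1/3$.*

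**Corollary 3.2** *For all sufficiently large $n$ and $U$ and all $C\ge n$, a price-directed algorithm for uncapacitated networks needs*
$$\Omega\big(\min\{\sqrt n\,e^{-O(\sqrt{\log n})},\ \log U/\log\log U\}\big)$$
*rounds in the worst case.*

*Proof:* Take the largest $R$ for which the bounds of Theorem 3.1 fit $n$ and $U$, and add isolated vertices. ∎

The network has $R$ stages. Stage $i$ receives a *key* $X_i$, written in the optimal prices of a few vertices. The key selects some long paths through dense bipartite graphs. The costs of these paths determine the prices that spell out $X_{i+1}$.

Each edge of the dense graphs has a large public cost plus one small secret bit. The public costs are irregular, so one round can test only a small fraction of the secrets. The secrets are combined by parity, so those tested without knowledge of $X_i$ are almost surely useless. A stage needs paths of about $R$ edges, and many alternatives for each edge. Induced matchings let these edges share a dense graph, which keeps a stage to $R^{1+o(1)}$ vertices.

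We now fix the parameters. Behrend [1] proved that $\{0,\dots,N-1\}$ has a subset of size $Ne^{-O(\sqrt{\log N})}$ with no three-term arithmetic progression. Hence there are powers of two $W=2^\ell$ and $L$ with

$$W\le Re^{O(\sqrt{\log R})},\qquad 64R\ell\le L\le W/2,\tag{1}$$

and distinct integers $d_j\in[0,W/2)$, for $j\in\mathbb Z_L$, such that

$$d_j+d_{j'}\equiv2d_{j''}\pmod W\ \Longrightarrow\ j=j'=j''.\tag{2}$$

An *address* is an element of $A=\mathbb Z_W\times\mathbb Z_L$. Let $k=4\ell$. A *key* is a $k$-tuple of addresses, and so has $\kappa=k\log_2(WL)\le8\ell^2$ bits. We also use a public function $\mu:A\to\{0,\dots,W-1\}$, which will be chosen in Lemma 6.1.

## 4 Switches, Exchanges, and Banks

This section describes the parts of a stage. Fix positive integers $D$ and $F$. All edges are uncapacitated, and unspecified costs and supplies are zero. To *put a part in kilter* is to give prices to its inner vertices and flows to its edges so that the inner supplies are met and all its edges are in kilter.

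A *control* is a pair of vertices $(o_0,o_1)$. It *displays* the bit $b$ if $p(o_b)=D$ and $p(o_{1-b})=0$. Several controls together display a number in binary.

A *switch* from $v$ to $w$, attached to a control and a value $b$, has two inner vertices: $z^+$ of supply $F$ and $z^-$ of supply $-F$. Its edges are

$$(v,z^-),\quad(z^+,z^-),\quad(z^+,w),\quad(o_{1-b},z^-),\quad(z^+,o_b).$$

The switch is *on* if the control displays $b$, and *off* if it displays $1-b$.

**Lemma 4.1** *Let $p(v),p(w)\in[0,D]$. An off switch can be put in kilter with no flow at $v$ or $w$; it then takes $F$ units from one control vertex and gives $F$ units to the other. If $p(v)=p(w)$, an on switch can be put in kilter so that it takes any $\varphi\in[0,F]$ from $v$, gives $\varphi$ to $w$, and has no flow at the control.*

*Proof:* If the switch is off, let $p(z^-)=D$ and $p(z^+)=0$, and put flow $F$ on the last two edges. If it is on, let $p(z^-)=p(z^+)=p(w)$, and put flows $\varphi$, $F-\varphi$, $\varphi$ on the first three edges. In both cases no edge goes from a higher price to a lower one, and edges with flow join equal prices. ∎

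Let $N$ be a power of two, and let some controls display $x\in\mathbb Z_N$. A *shifter by $+x$* has vertices $(h,z)$ for $0\le h\le\log_2N$ and $z\in\mathbb Z_N$. Those of the first level are its *inputs*, and those of the last level its *outputs*. For each $h<\log_2 N$, each $z$, and each bit $b$, it has a switch from $(h,z)$ to $(h+1,z+b2^h)$ that is on when bit $h$ of $x$ equals $b$.

The graph does not depend on $x$. The switches that are on form $N$ disjoint *wires*, one from each input $z$ to output $z+x$. By Lemma 4.1, we may give each wire any common price in $[0,D]$ and any flow in $[0,F]$, independently of the other wires. A shifter by $-x$ uses $z-b2^h$ instead.

An *exchange* has controls displaying an address $(x,y)$, and a cost table $\gamma:A\to\mathbb Z_{\ge0}$. It consists of four shifters, by $+y$, $+x$, $-x$, and $-y$, of sizes $L$, $W$, $W$, and $L$. They are joined by the following edges:

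- for each $j$, an edge from output $j$ of the first shifter to input $d_j$ of the second;
- for each $(x',j)\in A$, a *middle edge* of cost $\gamma(x',j)$ from output $x'+d_j$ of the second to input $x'+2d_j$ of the third;
- for each $j$, an edge from output $2d_j$ of the third to input $j$ of the fourth.

The ends of a middle edge determine $(x',j)$, so no two are parallel. For $t\in\mathbb Z_L$, *route $t$* starts at input $t$ of the first shifter, follows wires and the middle edge $(x,y+t)$, and ends at output $t$ of the fourth shifter. The routes are disjoint.

**Lemma 4.2** *Let $\varphi_t\in[0,F]$ and $0\le q_t\le D-\gamma(x,y+t)$ for all $t$. The exchange can be put in kilter so that route $t$ carries $\varphi_t$, has price $q_t+\gamma(x,y+t)$ before its middle edge, and has price $q_t$ after it.*

*Proof:* The routes contain all wires of the outer shifters and all edges of the first and third kinds. Give the unused wires of the second shifter price $0$, those of the third price $D$, and both no flow. The edges on the routes have reduced cost zero. A middle edge with an end on an unused wire has nonnegative reduced cost, since $\gamma\ge0$.

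Suppose that both ends of the middle edge $(x',j)$ lie on routes. Then $x'+d_j=x+d_{j'}$ and $x'+2d_j=x+2d_{j''}$ in $\mathbb Z_W$ for some $j',j''$. Subtraction gives $d_j+d_{j'}=2d_{j''}$. By (2), $j=j'=j''$, and so $x'=x$. The edge therefore belongs to a route. ∎

A *bank* has a positive integer *step* $\eta$, a table $\tau:A\to\{0,1\}$, and terminals $v_t,w_t$ for $t\in\mathbb Z_L$. It consists of two exchanges with the same controls. The first has cost table $2\eta(W-\mu)$, and the second has cost table $\eta(2\mu+\tau)$. An edge of cost $-2\eta W$ leads from $v_t$ to input $t$ of the first exchange. Further edges lead from output $t$ of the first exchange to input $t$ of the second, and from output $t$ of the second to $w_t$.

The next lemma says that a bank behaves like $L$ separate edges whose costs are selected by the address.

**Lemma 4.3** *Let the controls display $(x,y)$. Suppose that for every $t$ we have $\varphi_t\in[0,F]$, $0\le p(w_t)\le D-4W\eta$, and*
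$$p(v_t)\le p(w_t)+\eta\,\tau(x,y+t),\quad\text{with equality if }\varphi_t>0.\tag{3}$$
*Then the bank can be put in kilter so that it carries $\varphi_t$ from $v_t$ to $w_t$.*

*Proof:* Evaluate $\mu$ and $\tau$ at $(x,y+t)$. Apply Lemma 4.2 to the second exchange with $q_t=p(w_t)$, and to the first with $q_t=p(w_t)+\eta(2\mu+\tau)$. The highest price on the two routes is $p(w_t)+2\eta W+\eta\tau\le D$, at the input of the first. Condition (3) says exactly that the edge leaving $v_t$ is in kilter. ∎

## 5 The Network and Its Optimal Flows

The network has a *ground* vertex $g$ and one control for each bit of each of the keys $X_1,\dots,X_{R+1}$. The *target* of a control vertex $o_b$ is $1$ if the corresponding bit equals $b$, and $0$ otherwise. Let

$$D_i=4W(R+2-i),\qquad F_i=(2Q)^{R-i},$$

where $Q$ is the largest number of switches in a stage, as defined below. The switches of stage $i$ are attached to the controls of $X_i$ and use $D=D_i$ and $F=2F_i$. Write $X_i=((x_1,y_1),\dots,(x_k,y_k))$.

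**Chains.** For $1\le i\le R$, stage $i$ has one *chain* for each control vertex $o$ of $X_{i+1}$. A chain is a sequence of *cells*. A cell has vertices $(r,\alpha)$ for $0\le r\le k$ and $\alpha\in\{0,1\}$, except for $(0,1)$ and $(k,1)$. Its *exit* is $(0,0)$ and its *entry* is $(k,0)$. The exit of the first cell is $g$, the exit of each later cell is the entry of its predecessor, and the entry of the last cell is $o$.

Put $a_0=R+2-i$. Define $a_j=\lceil a_{j-1}/2\rceil$ and $\eta_j=a_{j-1}-a_j$, stopping when $a_j=1$. There are at most $\ell$ values $\eta_j$, and $1\le\eta_j\le a_j$. Starting from $g$, the chain has $4W$ cells of step $\eta_1$, then $4W$ cells of step $\eta_2$, and so on.

**Groups.** Divide each chain into *groups* of $L$ consecutive cells, numbered by $t\in\mathbb Z_L$. The cells of a group have a common step $\eta$. Each group has its own *secret tables* $\sigma_1,\dots,\sigma_k:A\to\{0,1\}$.

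For each pair of cell vertices $(r,\alpha)$ and $(r-1,\alpha')$, the group has a bank of step $\eta$ and table $\tau=\alpha\oplus\alpha'\oplus\sigma_r$. This bank uses the controls of the address $(x_r,y_r)$. Its terminals $v_t$ and $w_t$ are the vertices $(r,\alpha)$ and $(r-1,\alpha')$ of cell $t$.

Cell $t$ *reads* the $k$ values $\sigma_r(x_r,y_r+t)$. No table position is read by two cells. The tables are *consistent* with the keys if the parity of the values read by each cell equals the target of the control vertex at the end of its chain.

**The two ends.** Fix $X_1=0$. Each control vertex of $X_1$ has an edge to $g$ whose cost is $D_1$ times its target. For each control of $X_{R+1}$, add a *reader* vertex of supply $1$ with an edge to both vertices of the control. For $0\le i\le R$, each control vertex of $X_{i+1}$ has supply $F_i$. The supply of $g$ makes the total zero.

The graph is simple. Neither it nor the supplies depend on the keys or tables. The only costs that vary are those of the middle edges in the second exchange of each bank.

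**Lemma 5.1** *If the tables are consistent with the keys, then an optimal flow exists, and every optimal flow determines $X_{R+1}$.*

*Proof:* We construct prices and a flow that put all edges in kilter.

Set $p(g)=0$, and give each control vertex of $X_1$ the cost of its edge to $g$ as its price. Price the cells of each chain in order. In a cell of step $\eta$, let $\pi_r$ be the parity of the first $r$ values read, with $\pi_0=0$, and set

$$p(r,\alpha)=p(0,0)+\eta\,(\alpha\oplus\pi_r).$$

By consistency, the price of the entry exceeds that of the exit by $\eta$ times the target. Thus a chain of stage $i$ ends at a price of $4W(a_0-1)=D_{i+1}$ times its target, and all controls display their keys. In a cell of step $\eta_j$, all prices lie between $0$ and $4W(a_0-a_j)\le D_i-4W\eta_j$, as Lemma 4.3 requires.

If $\sigma$ is the $r$th value read by a cell, then

$$\alpha\oplus\pi_r=(\alpha'\oplus\pi_{r-1})\oplus(\alpha\oplus\alpha'\oplus\sigma)\le(\alpha'\oplus\pi_{r-1})+(\alpha\oplus\alpha'\oplus\sigma).$$

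This is the inequality in (3), and it is an equality when $\alpha'=\pi_{r-1}$. So equality holds along the path $(k,0),(k-1,\pi_{k-1}),\dots,(1,\pi_1),(0,0)$ through the cell.

Give each reader price $0$, and send its unit to the control vertex of price $0$. Give the off switches the flows of Lemma 4.1. A control vertex of $X_{i+1}$ thereby gains or loses at most $2F_{i+1}Q=F_i$ units if $i<R$, and at most $1=F_R$ unit if $i=R$. It is left with an amount in $[0,2F_i]$. Send this amount to $g$ along the paths just described, or along the single edge to $g$ if $i=0$.

Lemma 4.3 extends the prices and flows to the banks. All supplies other than that of $g$ are met, and hence so is that of $g$. By Theorem 2.1, the flow and the prices are optimal.

The edge from a reader to the control vertex of price $D_{R+1}$ has positive reduced cost. Every optimal flow therefore uses the reader's other edge, which reveals the bit. ∎

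**Lemma 5.2** *The network has at most $\ell^2W^2/2$ cells and $O(\ell^4W^2)$ vertices. Its costs have magnitude at most $n$, and $\log U=O(R\log R)$.*

*Proof:* There are $2\kappa R\le16\ell^2R$ chains, each with at most $4W\ell$ cells. By (1), the number of cells is at most $64R\ell^3W\le\ell^2LW\le\ell^2W^2/2$. Hence there are at most $\ell^2W$ groups. Each has at most $4k$ banks of $O(\ell W)$ vertices.

The costs have magnitude at most $D_1=4W(R+1)$, and the cells alone contribute at least $8WR$ vertices. Finally, $U\le2n(2Q)^R$ and $Q\le n=R^{O(1)}$. ∎

## 6 Analysis of the Rounds

We first choose $\mu$ so that no prices can test many secrets at once.

**Lemma 6.1** *There is a function $\mu:A\to\{0,\dots,W-1\}$ such that, for all $a,b:\mathbb Z_W\to\mathbb R$, fewer than $8\ell W$ addresses $(x,j)$ satisfy*
$$2\mu(x,j)\le a(x+d_j)-b(x+2d_j)\le2\mu(x,j)+1.\tag{4}$$

*Proof:* The truth of (4) depends on $(a,b)\in\mathbb R^{2W}$ only through its sign pattern with respect to the $2W^3$ hyperplanes $a(z)-b(z')=h$, where $h\in\{0,\dots,2W-1\}$. An arrangement of $H$ hyperplanes in dimension $d$ has at most $(2H+1)^d$ sign patterns. So there are at most $(4W^3+1)^{2W}\le2^K$ patterns, where $K=8\ell W$.

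Choose the values of $\mu$ independently and uniformly. For a fixed pattern and address, at most one value satisfies (4). The probability that $K$ addresses satisfy (4) is therefore at most
$$\binom{WL}{K}W^{-K}\le(eL/K)^K<2^{-K}.$$
A union bound over the patterns completes the proof. ∎

A round *exposes* position $(x,j)$ of a secret table if, in some bank that uses the table, the price difference across middle edge $(x,j)$ of the second exchange lies in $[2\mu(x,j)\eta,\ (2\mu(x,j)+1)\eta]$. Outside this interval, the sign of the reduced cost does not depend on the secret. Thus the answer to a round is determined by the prices and the values at the exposed positions. We may assume that the algorithm is given these values.

A table is used in at most four banks. By Lemma 6.1 and (1), $R$ rounds expose at most $32R\ell W\le WL/2$ of its positions, which is at most half the table.

The distribution for Theorem 3.1 is as follows. Choose $X_2,\dots,X_{R+1}$ independently and uniformly. Then choose the tables uniformly among those consistent with the keys.

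**Lemma 6.2** *An algorithm that uses $R-1$ rounds identifies $X_{R+1}$ with probability less than $1/3$.*

*Proof:* By fixing its random choices, we may assume that the algorithm is deterministic. Let $\rho$ assign an independent fair bit to every table position, independently of the keys. We define two runs. Each round of a run answers the newly exposed positions in a fixed order.

In the *real run*, a position is answered according to $\rho$, with one exception. If it is the last to be exposed of the $k$ positions read by some cell, it receives the value that gives the cell the required parity. Different cells read disjoint sets of positions, and any $k-1$ of the values read by a cell are independent and uniform given the keys. So this run gives the keys and answers their correct joint distribution.

The *simulated run* is the same, except that in round $j$ the exception applies only to cells of stages $1,\dots,j$. For a cell of stage $i$, the exception depends only on $X_i$, $X_{i+1}$, and earlier answers. By induction, the simulated answers through round $j$ are a function of $\rho,X_1,\dots,X_{j+1}$. The prices announced through round $j$ are therefore a function of $\rho,X_1,\dots,X_j$.

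The two runs agree unless, in the simulated run, some cell of some stage $i\ge2$ has all the positions it reads exposed before round $i$. The positions exposed before round $i$ are determined by $\rho,X_1,\dots,X_{i-1}$, so they are independent of $X_i$. They make up at most half of each table. A given cell of stage $i$ reads the positions $(x_r,y_r+t)$, which are independent and uniform in $A$. All of them are exposed with probability at most $2^{-k}=W^{-4}$. By Lemma 5.2, the runs differ with probability at most $\ell^2/(2W^2)\le1/8$.

The simulated output is a function of $\rho,X_1,\dots,X_R$. It equals $X_{R+1}$ with probability at most $2^{-\kappa}\le1/16$. The real output is thus correct with probability at most $3/16$. ∎

*Proof of Theorem 3.1:* Combine Lemmas 5.1, 5.2, and 6.2 with (1). ∎

## 7 A Refine Subroutine for Uncapacitated Networks

We now show that the exponent $1/2$ cannot be raised for uncapacitated networks. As in [10], we repeatedly halve an error parameter. Here the error is measured only on an optimal tree, which the algorithm does not know.

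To *probe prices $y$ at offset $z$* is to learn the sign of $c_y(e)-z$ for every edge. A probe takes $2\lceil\log_2n\rceil$ rounds. Number the vertices in binary, and announce $y+z\mathbf 1_S$ for each set $S$ defined by the value of one bit. Every edge leaves one of these sets, and its reduced cost in that round is $c_y(e)-z$.

The algorithm keeps upper bounds $\hat c\ge c$. Whenever a probe shows that $c_y(v,w)\le z$, it replaces $\hat c(v,w)$ by $\min\{\hat c(v,w),\ y(v)-y(w)+z\}$. The *error* $\hat c(e)-c(e)$ of that edge is then at most $z-c_y(e)$.

Components can be treated simultaneously, so assume that $G$ is weakly connected. We perturb the supplies. For the $i$th edge $(v,w)$, add $2^{-i}$ to the supply of $v$ and subtract it from that of $w$. The resulting supplies $s'$ are feasible, and every nonempty proper vertex set $S$ satisfies $0<|s'(S)-s(S)|<1$. In particular, $s'(S)\ne0$.

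For the analysis, fix optimal prices $p^*$ for $(s',c)$ and an optimal flow whose support $T$ is a forest. Each component of $T$ has total supply zero, so $T$ is a spanning tree. The solution on $T$ for the supplies $s$ is integral, and it differs by less than $1$ on each edge from the positive solution for $s'$. It is therefore nonnegative, and by Theorem 2.1 it is optimal for $(s,c)$.

**Lemma 7.1** *Let $\hat c\ge c$, let $y$ be optimal prices for $(s',\hat c)$, and let $\delta=y-p^*$. Then*
$$\max\delta-\min\delta\le\sum_{e\in T}\max\{0,-c_y(e)\}.$$

*Proof:* Let $\min\delta\le\theta<\max\delta$ and $S=\{v:\delta(v)>\theta\}$. An edge $(v,w)$ entering $S$ has
$$\hat c_y(v,w)\ge c_y(v,w)=c_{p^*}(v,w)-\delta(v)+\delta(w)>0.$$
Hence an optimal flow for $(s',\hat c)$ sends nothing into $S$. This gives $s'(S)\ge0$, and so $s'(S)>0$. Some edge $(v,w)\in T$ must then leave $S$, and $\delta(w)\le\theta<\delta(v)$.

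The intervals $[\delta(w),\delta(v))$ for $(v,w)\in T$ thus cover $[\min\delta,\max\delta)$. Since $c_{p^*}=0$ on $T$, their lengths are the terms of the sum. ∎

Let $t=\lceil\sqrt n\,\rceil$ and $\lambda=\lceil\log_2(2n)\rceil$. Normalize all optimal prices, including $p^*$, to be zero at a fixed vertex. Figure 1 gives the algorithm.

```
Procedure Min-Cost;
    ĉ(e) ← C for every e;  ε ← 2C;
    while ε ≥ 1 do begin ε ← ε/2; Refine(ε) end;
    return an optimal flow for (s, ⌊ĉ⌋).

Procedure Refine(ε);
    for i = 1, ..., 2t+1 do begin
        y_i ← optimal prices for (s', ĉ);
        probe y_i at the offsets −2^j ε/n, for j = 0, ..., λ
    end;
    ȳ ← the coordinatewise median of the y_i;
    probe ȳ at the offsets jε, for all integers |j| ≤ 6tλ.
```

Figure 1: The algorithm for uncapacitated networks.

**Lemma 7.2** *If all edges of $T$ have error at most $2\epsilon$ before Refine$(\epsilon)$, then they have error at most $\epsilon$ afterward.*

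*Proof:* Errors never increase. Call $e\in T$ *violated* in iteration $i$ if $\omega=-c_{y_i}(e)>\epsilon/n$. Since $\hat c_{y_i}(e)\ge0$ when $y_i$ is computed, the error of $e$ is then at least $\omega$, and so $\omega\le2\epsilon$. Some offset $z$ of this iteration satisfies $\omega/2<-z\le\omega$. That probe leaves $e$ with error less than $\omega/2$.

Each violation thus requires an error above $\epsilon/n$ and at least halves it. An edge is violated at most $\lambda$ times, and there are fewer than $n\lambda\le t^2\lambda$ violations in all.

It follows that more than half of the $2t+1$ iterations have at most $t\lambda$ violated edges. For each such iteration, Lemma 7.1 gives
$$\|y_i-p^*\|_\infty\le t\lambda\cdot2\epsilon+n\cdot\epsilon/n\le3t\lambda\epsilon.$$
The median $\bar y$ obeys the same bound. Hence $|c_{\bar y}(e)|\le6t\lambda\epsilon$ for every $e\in T$, and one of the final offsets lies in $[c_{\bar y}(e),c_{\bar y}(e)+\epsilon)$. ∎

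**Theorem 7.3** *On an uncapacitated network with arbitrary integer supplies, Min-Cost finds an optimal flow in $O(\sqrt n\log^2n\log C)$ rounds.*

*Proof:* The initial errors are at most $2C$. By Lemma 7.2, the final errors on $T$ are less than $1$. Thus $\lfloor\hat c\rfloor\ge c$, with equality on $T$. Since $T$ supports an optimal flow for $(s,c)$, every optimal flow for $(s,\lfloor\hat c\rfloor)$ is optimal for $(s,c)$. There are $O(\log C)$ calls of *Refine*, and each makes $O(t\lambda)$ probes. ∎

## 8 Use of the Duality Gap

Goldberg and Tarjan suggest that cost-capacity products might be used to scale costs and capacities together [10, Section 11]. In our model one can do this by halving the duality gap.

**Theorem 8.1** *On any network, a deterministic price-directed algorithm finds an optimal flow and optimal prices in $O(\log n\,\log(nC)\log(nCU))$ rounds.*

*Proof:* Replace infinite capacities by $n^2U$. The optimal prices are the maximizers of the dual function
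$$\Phi(p)=\sum_vs(v)p(v)+\sum_eu(e)\min\{0,c_p(e)\}.$$
Shortest paths in the residual graph of an optimal flow give a maximizer $p^*$ in the box $B=[0,nC]^V$. We keep integer prices $p\in B$, starting from $0$. The initial gap $\Phi(p^*)-\Phi(p)$ is $O(n^4CU)$.

For $a\in\mathbb R^E$ and $q\in\mathbb R^V$, define
$$H_a(q)=\sum_vs(v)q(v)+\sum_{e=(v,w)}u(e)\big(\min\{0,a(e)-q(v)+q(w)\}-\min\{0,a(e)\}\big).$$
We have $H_{a/2}(q/2)=H_a(q)/2$. Also, $H_a(q)$ does not decrease when some $|a(e)|$ increases and its sign stays fixed.

Now let $a=c_p$, so that $H_a(q)=\Phi(p+q)-\Phi(p)$. Probe $p$ at $0$ and at $\pm2^j$ for $1\le2^j\le(n+1)C$. This yields integers $\tilde a(e)$ with the signs of $a(e)$ and with $|a(e)|/2\le|\tilde a(e)|\le|a(e)|$. Choose $q$ to maximize $H_{\tilde a}$ subject to $p+q\in B$. By total unimodularity we may take $q$ integral.

Put $q^*=p^*-p$. Since $p+q^*/2\in B$,
$$H_a(q)\ge H_{\tilde a}(q)\ge H_{\tilde a}(q^*/2)\ge H_{a/2}(q^*/2)=\tfrac12H_a(q^*).$$
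Replacing $p$ by $p+q$ therefore at least halves the gap. The gap is an integer, so it vanishes after $O(\log(nCU))$ repetitions. One more round gives the signs at the optimal prices, and any flow in kilter with these signs is optimal. ∎

This theorem extends the lower bound to algorithms with stronger subroutines.

**Corollary 8.2** *Allow a price-directed algorithm to call a subroutine that returns an optimal flow and optimal prices for the hidden costs, for any feasible choice of integer supplies and capacities of magnitude $n^{O(1)}$. Suppose that the algorithm is correct whichever optimal solutions are returned. Then on the networks of Theorem 3.1 it needs $n^{1/2-o(1)}$ rounds and calls in total.*

*Proof:* By Theorem 8.1, each call can be answered in $O(\log^3n)$ rounds. ∎

A single-source shortest path computation in a residual graph without negative cycles is a call of this kind. The shortest path price updates proposed in [10] therefore do not escape the lower bound.

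## 9 Remarks

The lower bound applies to capacitated networks as well, since the proof of Lemma 5.1 is unchanged when infinite capacities are replaced by large finite ones. We have not proved a matching upper bound for them. Lemma 7.2 charges its progress to the $n-1$ edges that support an optimal flow, whereas a capacitated optimum may saturate many more. For polynomially bounded costs and unrestricted capacities, the number of rounds lies between $n^{1/2-o(1)}$ and $O(n\log n)$.

The algorithm of Section 7 solves a flow problem with known costs between probes. It reduces the number of rounds but does not improve the running time of [10]. We do not know whether a few blocking flows per round would suffice.

The factor $e^{O(\sqrt{\log n})}$ in the lower bound comes from Behrend's construction. It remains open whether it can be replaced by a power of $\log n$.
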